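\documentclass[pre,aps,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A single-winner minority game with random seating in which entanglement raises the best Nash-equilibrium payoff exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement can raise equilibrium payoffs when a referee's questions decide which of several games is being played. Hill, Flitney and Menicucci suggested that, in a competitive setting, this may require doubt about whether to compete or to cooperate. We consider $N$ players, drawn from a larger pool, who always play the same game: a player wins if her binary answer differs from all the others. For large $N$ and a pool of at least $N^4$ players, we construct a game in which a Nash equilibrium using Bell pairs produces a winner with probability $1-O(1/N)$, while every exact equilibrium with a local hidden variable model does so with probability at most $[N+O(1)]2^{1-N}$. The ratio is optimal for this payoff rule up to a factor $1+O(1/N)$. If a player's prize may depend on her own question, the supremum of the ratio over all pool sizes is exactly $2^{N-1}$ for every $N\ge4$. For the ordinary four-player minority game with equal prizes, a pool of five is necessary and sufficient for a quantum advantage.
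\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum game theory asks what self-interested agents gain from quantum resources~\cite{Eisert1999,Meyer1999}. An early objection was that the gains could be reproduced classically~\cite{vanEnk2002}. The minority game~\cite{Challet1997} illustrates the point. With four players, each of whom picks one of two options, a player wins when the other three all pick the option she did not. Coin tossing yields a winner half of the time, and an entangled state yields one every time~\cite{Benjamin2001}. So, however, does a lottery held in advance. More generally, shared randomness can replace entanglement when the players receive no inputs~\cite{Markiewicz2010}.

Hill, Flitney and Menicucci~\cite{Hill2009} met this objection by letting a referee's questions choose between the minority game and a cooperative ``anti-minority'' game. A quantum equilibrium then attains the maximal payoff, and their classical bound is $\frac78$ of it. They closed with the informal conjecture that entanglement can help in a competitive game only when the players are unsure whether they should compete or cooperate.

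Other quantum advantages at equilibrium are known, both in coordination games~\cite{LaMura2003} and in games with conflicting interests~\cite{Pappa2015,Auletta2016,Abbott2024}; the link with Bell inequalities is described in Ref.~\cite{Brunner2013}. Answering a question of Auletta \emph{et al.}~\cite{Auletta2016}, Groisman \emph{et al.}~\cite{Groisman2019} made the advantage unbounded, either by penalizing wrong answers or by requiring many groups to win a nonlocal game at once. Even separable states can help~\cite{Wang2026}. In the examples known to us, the questions determine which answers are rewarded, and the quantum advantage is built into this dependence.

Here we keep the minority rule and discard the cooperative game. The referee seats $N$ players from a pool of $n$, and a seated player wins if she answers differently from the other $N-1$. The questions have no bearing on who wins. A player is uncertain only about who her opponents are and what they have been asked. For $N=4$ this is the usual minority game. For larger $N$ it is the single-winner version of that game. (If every member of a minority is paid the same prize, coin tossing already earns a fraction $1-O(N^{-1/2})$ of the maximum.)

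Let $\av{\$}$ be the expected payoff summed over all players, and let $R$ be the ratio of its supremum over quantum equilibria to its supremum over classical equilibria. We prove the following.
\begin{enumerate}
\item[(A)] \textbf{With unit prizes, the largest possible ratio is $[1-O(1/N)]\,2^{N-1}/N$.} No such game has $R>2^{N-1}/N$. On the other hand, there is a constant $K$ such that, for all sufficiently large $N$ and all even $n\ge N^4$, some game with seven questions has a quantum equilibrium with
\begin{equation}\label{eq:mainQ}
\av{\$}\ge 1-K/N,
\end{equation}
while each of its classical equilibria has
\begin{equation}\label{eq:mainC}
\av{\$}\le (N+K)\,2^{1-N}.
\end{equation}
Each player holds one qubit, and at most one Bell pair is measured.

\item[(B)] \textbf{If a player's prize may depend on her own question, the supremum of $R$ is $2^{N-1}$ for each $N\ge4$.} The supremum is over all games with $N$ seats and any pool size. For four seats it equals~8.

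\item[(C)] \textbf{With four seats and unit prizes, $R>1$ is possible if and only if $n\ge5$.} For $n=5$ there is a game whose maximal payoff of~1 is attained by a quantum equilibrium, while the best classical equilibrium pays~$\frac67$.
\end{enumerate}
Each result refutes the conjecture of Ref.~\cite{Hill2009}, read as saying that the players must be in doubt between a competitive and a cooperative payoff matrix. Result~(A) occupies Secs.~\ref{sec:def}--\ref{sec:classical}. Results~(B) and~(C) are proved in Secs.~\ref{sec:prizes} and~\ref{sec:five}.

\section{Definition of the game}\label{sec:def}

All our games have the following form. The $n$ players may prepare a shared resource, after which they cannot communicate. Independently of this resource, the referee draws a \emph{list} from a publicly known distribution. A list names $N$ distinct players, who are said to be seated, and gives each a question from a finite set. A seated player learns only her own question and answers $+1$ or $-1$. She wins if all other seated players give the opposite answer. A winner receives a prize of~1, and everyone else receives nothing. In Sec.~\ref{sec:prizes} we allow the prize to be a positive function of the winner's own question.

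A strategy profile is a Nash equilibrium if no player can raise her expected payoff by using her share of the resource differently. For a quantum resource she may use any two-outcome positive-operator-valued measurement (POVM), chosen according to her question. We call an equilibrium \emph{classical} if its answers have a local hidden variable model. This means that there are jointly distributed random functions $f_1,\dots,f_n$, independent of the list, such that the answers to any questions $q_i$ are distributed as the $f_i(q_i)$. The definition includes correlated equilibria~\cite{Aumann1974} and equilibria that use separable states.

We now specify the game for result~(A). Let $N\ge5$, let $n\ge N^4$ be even, and split the pool into $n/2$ fixed couples. There are two \emph{crowd} questions $C_\pm$, two \emph{solo} questions $S_\pm$, and three \emph{measurement} questions $M_0,M_1,M_2$. The referee picks a uniform sign $\tau$, and picks a row $r$ of the following chart with probability proportional to its weight $w_r$:
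\begin{equation}\label{eq:chart}
\begin{array}{c|l|c}
r & \text{questions} & w_r\\ \hline
1 & S_{-\tau}\,(C_\tau)^{N-1} & \eta N\\
2 & C_{-\tau}\,(C_\tau)^{N-1} & 1\\
3 & (C_\tau)^{N} & 18/N\\
4 & M_jM_j\,C_{-\tau}\,(C_\tau)^{N-3} & 48\\
5 & M_jM_l\,(C_\tau)^{N-2} & 48/(N-2)
\end{array}
\end{equation}
An exponent gives the number of players asked that question. The index $j$ is uniform, and $l$ is uniform on the two values other than~$j$. The measurement questions go to the two members of a uniformly random couple. All remaining seats are filled uniformly at random without replacement. The absolute constant $\eta>0$ will be fixed in Sec.~\ref{sec:classical}.

\section{Analysis of the game}\label{sec:analysis}

Say that a player \emph{obeys} if she answers $\sigma$ when asked $C_\sigma$ or $S_\sigma$. For large $N$ nearly every list comes from row~1, and obedience then produces a winner without any shared resource. The difficulty is that this winner is the solo player. A crowd player needs her own reason to obey.

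She finds one in rows~2 and~4, where she may be the odd one out. Rows~3 and~5 tempt her to disobey, since the table may be unanimous. The balance depends on the couple: obedience is more attractive when the two partners agree in row~4 and disagree in row~5. They cannot tell these rows apart, so a Bell inequality limits how well they can do both. We have chosen the weights so that an entangled couple tips the balance towards obedience and a classical couple does not.

To measure this balance, observe that a player who reverses her answer wins exactly when the table would otherwise have been unanimous. For each row define
\begin{equation}\label{eq:D}
D_r=\sum_{\text{crowd seats}}\bigl[\Pr(\text{seat wins})-\Pr(\text{unanimity})\bigr],
\end{equation}
with probabilities conditioned on row $r$. Put $W=\sum_rw_r$. Then $W^{-1}\sum_rw_rD_r$ is the sum, over all players, of the loss that a player suffers if she alone reverses her answers to crowd questions. Every equilibrium therefore satisfies
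\begin{equation}\label{eq:incentive}
\sum_r w_rD_r\ge0 .
\end{equation}

It is not enough to show that full obedience violates this condition classically. A classical resource could prescribe obedience only occasionally, and offset the violation with other behaviour that the players cannot distinguish from it. Section~\ref{sec:classical} bounds the payoff of all such mixtures at once.

\section{Bounds that hold for every chart}\label{sec:bounds}

The following facts do not depend on the referee's distribution.
\begin{enumerate}
\item \textbf{Coin tossing is a classical equilibrium.} If the others answer uniformly and independently, either answer wins with probability $2^{1-N}$.

\item \textbf{The ratio $R$ is at most $2^{N-1}/N$ with unit prizes, and at most $2^{N-1}$ with any prizes.} With unit prizes, $\av{\$}$ is the probability that there is a winner. It is at most~1, and coin tossing gives $N2^{1-N}$. In general, coin tossing earns each seated player a fraction $2^{1-N}$ of her prize, and no strategy earns her more than all of it.

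\item \textbf{The prizes do not affect which profiles are equilibria.} A player chooses her behaviour separately for each question. Once the question is fixed her prize is a positive constant, so she maximizes her probability of winning.

\item \textbf{A profile under which the table is never unanimous is an equilibrium.} A player can win only when the others agree. She cannot influence the probability of this event, and she already wins whenever it occurs.
\end{enumerate}
Point~(2) gives the upper bounds in (A) and~(B).

\section{Quantum strategy}\label{sec:quantum}

Each couple shares the state $(\ket{00}+\ket{11})/\sqrt2$. Players obey crowd and solo questions. A player asked $M_j$ reports the outcome of measuring
\begin{equation}
A_j=\cos\frac{2\pi j}{3}\,Z+\sin\frac{2\pi j}{3}\,X .
\end{equation}
These are the three settings of Mermin's version of Bell's argument~\cite{Mermin1981}, a form of which La Mura used in a coordination game~\cite{LaMura2003}. They satisfy $A_0+A_1+A_2=0$ and $\av{A_j\otimes A_l}=\cos[2\pi(j-l)/3]$, and each outcome on its own is uniform.

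For $a=\pm1$, let $s_a$ be the probability that both partners answer $a$ when asked equal measurement questions. Let $t_a$ be the same probability for unequal questions. In the quantum strategy,
\begin{equation}\label{eq:stQ}
s_a=\tfrac12,\qquad t_a=\tfrac18 .
\end{equation}

Row~1 always has a winner, and the other weights sum to less than~69. Hence $\av{\$}\ge1-69/(\eta N)$, which is Eq.~\eqref{eq:mainQ}. Permutations that preserve the couples leave the game and the strategy unchanged, so the players share this payoff equally.

\section{Proof of Nash equilibrium}\label{sec:nash}

We check the three kinds of question in turn. A solo player wins with certainty and cannot do better.

Consider next a player asked $M_j$. In row~4 she cannot win, because the crowd gives both answers. In row~5 she wins if her partner answers $\tau$ and she answers $-\tau$. The sign $\tau$ is independent of both outcomes, so this has half the probability that the two outcomes differ. She therefore wants their correlation to be as small as possible. Any POVM $\{E_+,E_-\}$ defines an operator $B=E_+-E_-$ of norm at most~1, and gives the correlation
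\begin{equation}
\frac12\sum_{l\ne j}\av{B\otimes A_l}=-\frac12\av{B\otimes A_j}\ge-\frac12 .
\end{equation}
The prescribed choice $B=A_j$ attains this bound.

Finally, consider a crowd player. Her partner has not been asked a measurement question, so her qubit tells her nothing about the list or the other answers. We need only compare obeying with disobeying. From Eqs.~\eqref{eq:D} and~\eqref{eq:stQ},
\begin{equation}
(D_1,\dots,D_5)=\Bigl(0,\;1,\;-N,\;\frac12,\;-\frac{N-2}{8}\Bigr),
\end{equation}
and so
\begin{equation}
\sum_rw_rD_r=1-18+24-6=1 .
\end{equation}
All players contribute equally to this sum. So do the two questions $C_\pm$, since reversing $\tau$ together with both measurement outcomes preserves all probabilities. Each player thus strictly prefers to obey each crowd question, and the strategy is a Nash equilibrium.

\section{Local hidden variable model}\label{sec:lhv}

Fix a value of the hidden variable, that is, an answer $f_i(q)$ for each player and question. From now on $s_a$, $t_a$ and $D_r$ refer to this fixed value, and $P_r$ is the probability of a winner in row $r$. We write $\E$ for the average over the hidden variable. In this section and the next, all implied constants are absolute and do not depend on~$\eta$.

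The Bell inequality that we need is
\begin{equation}\label{eq:bell}
s_a-t_a\le\tfrac13\qquad(a=\pm1).
\end{equation}
To prove it, take one couple, and let $c\in\{0,1,2,3\}$ be the number of measurement questions to which both partners answer~$a$. For this couple $s_a=c/3$ and $t_a\ge c(c-1)/6$, so $s_a-t_a\le c(3-c)/6\le\frac13$. Now average over couples. By comparison, Eq.~\eqref{eq:stQ} gives~$\frac38$.

Next let $u_{a\sigma}$ be the fraction of the pool that answers $a$ to $C_\sigma$, and define
\begin{equation}
z=\max_{a,\sigma}u_{a\sigma},\qquad m=2z-1 .
\end{equation}
Since $u_{+\sigma}+u_{-\sigma}=1$, we have $\frac12\le z\le1$, and all four fractions lie in $[1-z,z]$.

The crowd seats behave almost like independent samples from the pool. Condition on the row, on $\tau$, and on the occupants and questions of the solo and measurement seats. Choose $k\ge N-3$ crowd seats and prescribe an answer for each. Reveal their occupants one at a time. Each occupant is uniform on the pool with fewer than $N$ players removed. The conditional probability of the prescribed answer is therefore within $N/n\le N^{-3}$ of the appropriate $u_{a\sigma}$. Replacing the factors one by one, we find that the probability of the whole pattern differs from the product of the $u_{a\sigma}$ by at most
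\begin{equation}\label{eq:sampling}
kN^{-3}\bigl(z+N^{-3}\bigr)^{k-1}=O\bigl(z^N/N^2\bigr).
\end{equation}
Here we used $z\ge\frac12$ and $N-3\le k\le N$. Each quantity computed below is a signed sum of $O(N)$ pattern probabilities. Treating the crowd answers as independent therefore changes it by $O(z^N/N)$.

\section{Bounds on expected payoff in a classical equilibrium}\label{sec:classical}

We add a multiple of the incentive condition~\eqref{eq:incentive} to the payoff, as is usual in the linear-programming treatment of correlated equilibria~\cite{Hart1989}. Put $\mu=(N-3)/2$. We shall show that, for a suitable $\eta$ and all large $N$, every value of the hidden variable satisfies
\begin{equation}\label{eq:goal}
\sum_rw_r(P_r+\mu D_r)\le\eta N(N-1)2^{1-N}+O\bigl(N2^{-N}\bigr).
\end{equation}
This suffices. In a classical equilibrium $\E\sum_rw_rD_r\ge0$, so the right-hand side bounds $\E\sum_rw_rP_r=W\av{\$}$. Dividing by $W\ge\eta N$ gives Eq.~\eqref{eq:mainC}.

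We use the abbreviation
\begin{equation}
G=[1+N(1-z)]\,z^N
\end{equation}
and the elementary inequality
\begin{equation}\label{eq:elem}
(y-u)u^k\le\int_u^yx^k\,dx\le\frac{y^{k+1}}{k+1}\qquad(0\le u\le y).
\end{equation}

\emph{Row 1.} Condition on $\tau$ and on the solo player, and let $u$ be the fraction of the pool whose answer to $C_\tau$ equals her answer. With independent crowd answers she wins with probability $(1-u)^{N-1}\le2z^N$. Each of the $N-1$ crowd seats contributes to $P_1+\mu D_1$ the amount
\begin{multline}
u^{N-2}\bigl[(1-u)+\mu(1-2u)\bigr]\\
=\frac{N-1}{2}u^{N-2}-(N-2)u^{N-1}.
\end{multline}
The derivative is $(N-1)(N-2)u^{N-3}(\frac12-u)$. The maximum is therefore at $u=\frac12$, where the value is $2^{1-N}$; this is the reason for our choice of~$\mu$. The sampling error, even after multiplication by $\mu$, is $O(z^N)$. Hence there is an absolute constant $K_1>0$ with
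\begin{equation}\label{eq:row1}
P_1+\mu D_1\le(N-1)2^{1-N}+K_1z^N .
\end{equation}

\emph{Payoffs in rows 2--5.} In each of these rows, choose $N-3$ seats with the question $C_\tau$. If there is a winner, all but at most one of them give the same answer~$a$. For given $a$ and $\tau$, write $u=u_{a\tau}$. With independent answers this event has probability
\begin{equation}
u^{N-3}+(N-3)(1-u)u^{N-4}.
\end{equation}
Write $1-u=(1-z)+(z-u)$ and apply Eq.~\eqref{eq:elem} with $y=z$. The expression is then seen to be $O(G)$. The four weights are bounded, so
\begin{equation}\label{eq:otherP}
\sum_{r=2}^5w_rP_r=O(G).
\end{equation}

\emph{Incentives in rows 2--5.} Suppose a crowd seat answers $a$ with probability $p$, independently of the rest of the table. The event that all the others answer $a$ then contributes its probability times $1-2p$ to Eq.~\eqref{eq:D}. For given $a$ and $\tau$, write $u=u_{a\tau}$ and $v=u_{a,-\tau}$. The contributions to $w_rD_r$ for $r=2,3,4,5$ are, in order,
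\begin{align*}
&u^{N-1}(1-2v)-(N-1)vu^{N-2}(2u-1),\\
&{-18}\,u^{N-1}(2u-1),\\
&48s_a\bigl[u^{N-3}(1-2v)-(N-3)vu^{N-4}(2u-1)\bigr],\\
&{-48}\,t_au^{N-3}(2u-1).
\end{align*}
Summing over $a$ and averaging over $\tau$ gives
\begin{equation}\label{eq:split}
\sum_{r=2}^5w_rD_r=\frac12\sum_{a,\tau}(T_{a\tau}+U_{a\tau})+O(z^N/N),
\end{equation}
where
\begin{align}
T_{a\tau}&=u^{N-3}\bigl[(u^2+48s_a)(1-2v)\nonumber\\
&\qquad\qquad-(18u^2+48t_a)(2u-1)\bigr],\\
U_{a\tau}&=-v(2u-1)\bigl[(N-1)u^{N-2}\nonumber\\
&\qquad\qquad+48s_a(N-3)u^{N-4}\bigr].
\end{align}

To bound $T_{a\tau}$, use $1-2v\le m$ and $2u-1=m-2(z-u)$, together with the Bell inequality~\eqref{eq:bell}. This gives
\begin{equation}
T_{a\tau}\le u^{N-3}\bigl[m(16-17u^2)+132(z-u)\bigr].
\end{equation}
Now $16-17u^2\le-1+34(1-z)+34(z-u)$. The terms containing $z-u$ are $O(z^N/N)$ by Eq.~\eqref{eq:elem}, so
\begin{equation}\label{eq:T}
T_{a\tau}\le-mu^{N-3}+34m(1-z)z^{N-3}+O(z^N/N).
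\end{equation}

To bound $U_{a\tau}$ we distinguish two cases. If $u\ge\frac12$, then $v\ge1-z$ gives
\begin{equation}\label{eq:U1}
U_{a\tau}\le-(N-1)(1-z)(2u-1)u^{N-2}\le0 .
\end{equation}
If $u<\frac12$, then Eq.~\eqref{eq:elem} with $y=\frac12$ gives
\begin{equation}\label{eq:U2}
U_{a\tau}\le98N\bigl(\tfrac12-u\bigr)u^{N-4}=O(2^{-N}).
\end{equation}

One of the four pairs $(a,\tau)$ has $u=z$. Keep the negative terms of Eqs.~\eqref{eq:T} and~\eqref{eq:U1} for that pair, and drop them for the other three. Apart from an error $O(z^N/N+2^{-N})$, the sum over $a$ and $\tau$ in Eq.~\eqref{eq:split} is then at most
\begin{equation}
-mz^{N-3}\Bigl\{1+\bigl[(N-1)z-136\bigr](1-z)\Bigr\}.
\end{equation}
For $N\ge546$ the square bracket is at least $N/4$, so this is at most $-mG/4$. We conclude that
\begin{equation}\label{eq:otherD}
\sum_{r=2}^5w_rD_r\le-\frac{mG}{8}+O\bigl(z^N/N+2^{-N}\bigr).
\end{equation}

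\emph{Combining the rows.} Add Eqs.~\eqref{eq:row1}, \eqref{eq:otherP} and~\eqref{eq:otherD} with coefficients $\eta N$, 1 and~$\mu$. Since $N/4\le\mu\le N/2$ and $z^N\le G$, there is an absolute constant $K_2\ge1$ such that
\begin{multline}
\sum_rw_r(P_r+\mu D_r)\\
\le\eta N(N-1)2^{1-N}+O\bigl(N2^{-N}\bigr)+\Delta,
\end{multline}
where
\begin{equation}
\Delta=\eta K_1Nz^N+K_2G-\frac{NmG}{32}.
\end{equation}
We now fix $\eta=1/(64K_1)$.

Suppose first that $Nm\ge64K_2$. Then $Nm\ge2$, and $1-z=(1-m)/2$ gives
\begin{equation}
mG=\Bigl[m+\frac{Nm}{2}(1-m)\Bigr]z^N\ge z^N .
\end{equation}
Each positive term of $\Delta$ is thus at most $NmG/64$, and $\Delta\le0$. If instead $Nm<64K_2$, then
\begin{equation}
z^N=2^{-N}(1+m)^N\le e^{64K_2}\,2^{-N},
\end{equation}
and $\Delta=O(N2^{-N})$. Equation~\eqref{eq:goal} holds in both cases, which completes the proof of~(A).

\section{Unequal prizes}\label{sec:prizes}

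For result~(B), fix $N\ge4$ and let the even number $n$ grow. Implied constants may now depend on $N$. The prize is $n^3$ for a player asked a solo question and 1 otherwise. The seats are filled as before, using the chart
\begin{equation}
\begin{array}{c|l|c}
r & \text{questions} & w_r\\ \hline
1 & S_{-\tau}\,(C_\tau)^{N-1} & 1/n\\
2 & (C_*)^{N} & n\\
3 & C_\tau C_\tau\,(C_*)^{N-2} & 17\\
4 & M_jM_j\,C_\tau C_{-\tau}\,(C_*)^{N-4} & 12\\
5 & M_jM_l\,C_\tau C_\tau\,(C_*)^{N-4} & 12
\end{array}
\end{equation}
Each $C_*$ is a crowd question with its own independent uniform sign. Put $V=n^3w_1/W$, which grows linearly in $n$. If the solo player wins row~1 with probability $p$, then
\begin{equation}\label{eq:V}
Vp\le\av{\$}\le Vp+1 .
\end{equation}
By point~(3) of Sec.~\ref{sec:bounds}, we may ignore the prizes when checking incentives.

The strategy of Sec.~\ref{sec:quantum} has $p=1$, and it is again an equilibrium. A measuring player still cannot win in row~4, and her chance in row~5 is merely multiplied by $2^{4-N}$. A seat asked $C_*$ contributes nothing to $D_r$, since its sign is independent of the other answers. Thus $D_1=D_2=0$, $D_3=-2^{3-N}$, $D_4=2^{4-N}$ and $D_5=-2^{2-N}$. The weighted sum is $2^{3-N}>0$, and the symmetry argument of Sec.~\ref{sec:nash} applies.

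Now take a classical equilibrium. For each value of the hidden variable write
\begin{equation}
f_i(C_\sigma)=x_i+\sigma y_i .
\end{equation}
Let $x$ and $y$ be the averages of $x_i$ and $y_i$ over the pool, and put $\rho_a=(1+ax)/2$. Then $u_{a\sigma}=\rho_a+a\sigma y/2$. Treating the crowd seats as independent samples costs $O(1/n)$ in each row.

We use two deviations. A player asked $C_\sigma$ may answer $-f_i(C_{-\sigma})$, which reverses $x_i$, or she may answer $f_i(C_{-\sigma})$, which reverses $y_i$. When all the others answer $a$, these reduce her chance of winning by $-ax_i$ and $-a\sigma y_i$, respectively. When the others disagree they have no effect. For each deviation, the loss summed over crowd seats and weighted by $w_r$ must have nonnegative expectation.

For the first deviation, row~2 contributes
\begin{equation}
-nNx\bigl(\rho_+^{N-1}-\rho_-^{N-1}\bigr)+O(1)\le-n\,2^{2-N}x^2+O(1),
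\end{equation}
because $\rho_+-\rho_-=x$ and $\max_a\rho_a\ge\frac12$. The other rows contribute $O(1)$. Hence $\E x^2=O(1/n)$.

For the second deviation, every seat asked $C_*$ contributes exactly zero, and row~1 contributes $O(1/n)$. In rows~3--5, averaging over $\tau$ leaves only the terms in $y^2$. The total is
\begin{equation}
y^2\sum_a\rho_a^{N-4}\bigl[12(s_a-t_a)-17\rho_a^2\bigr]+O(1/n).
\end{equation}
By Eq.~\eqref{eq:bell}, the sum over $a$ is at most $\sum_a\rho_a^{N-4}(4-17\rho_a^2)$. This is an even polynomial in $x$ whose value at $x=0$ is $-2^{3-N}$. The total is therefore at most $-2^{3-N}y^2+O(x^2+1/n)$, and so $\E y^2=O(1/n)$.

The solo player wins only if all $N-1$ crowd players oppose her. It follows that
\begin{align}
p&\le\E\Bigl(\frac{1+|x|+|y|}{2}\Bigr)^{N-1}+O(1/n)\nonumber\\
&=2^{1-N}+O(n^{-1/2}).
\end{align}
With Eq.~\eqref{eq:V} this gives $R\ge2^{N-1}-O(n^{-1/2})$, which proves~(B).

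\section{A stabilizer game for five players}\label{sec:five}

We return to unit prizes and take $N=4$. There is then a winner exactly when the four answers multiply to $-1$. If $n=4$, one fixed player can always answer $-1$ and the rest $+1$. This pays~1 and is an equilibrium by point~(4) of Sec.~\ref{sec:bounds}, so $R=1$.

For $n=5$, players 1--3 may be asked $X$, $Y$ or $Z$, while players 4 and~5 have the single question~$I$. The referee draws uniformly from seven lists, in which subscripts name the seated players:
\begin{equation}
\begin{gathered}
X_1X_2X_3I_4,\\
X_1Y_2Y_3I_5,\quad Y_1X_2Y_3I_5,\quad Y_1Y_2X_3I_5,\\
Z_1Z_2I_4I_5,\quad Z_1Z_3I_4I_5,\quad Z_2Z_3I_4I_5 .
\end{gathered}
\end{equation}
Let players 1--3 share $(\ket{000}+\ket{111})/\sqrt2$ and measure the Pauli operator they are asked for. This state is stabilized by $X_1X_2X_3$, by $-X_1Y_2Y_3$ and its permutations, and by the products $Z_iZ_j$. If player~4 always answers $-1$ and player~5 always answers $+1$, all seven products equal $-1$. Thus $\av{\$}=1$, and the strategy is an equilibrium by point~(4).

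The classical bound adapts Mermin's form of the Greenberger--Horne--Zeilinger argument~\cite{Mermin1990}. Every question of every player occurs in an even number of the lists. For fixed answers, the seven products therefore multiply to $+1$, so they cannot all be $-1$. Hence $\av{\$}\le\frac67$ in any local hidden variable model.

To attain this bound, let player~1 answer $-1$ to $X$ and $Y$, let player~4 answer $-1$, and let all other answers be $+1$. The first list splits two against two and the other six have a winner. By point~(4) this is an equilibrium. The same game serves for $n>5$ if the extra players are never seated, and this proves~(C).

\section{Conclusion}

Entanglement can raise the best equilibrium payoff when every seated player knows that she is playing the single-winner minority game. For large tables drawn from a larger pool, it raises that payoff from essentially the coin-tossing value to essentially the maximum. With prizes that depend on a player's own question, the same is true for every $N\ge4$.

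In Ref.~\cite{Hill2009}, and in our five-player example, no classical strategy reaches the quantum payoff. In the games of results~(A) and~(B), obedient classical players would earn almost the maximum, but they would have reason to deviate. The Bell violation, $\frac38$ against $\frac13$, serves only to reverse this incentive. That is why a single measured pair can produce an exponential gap. For the same reason, the gap depends on the accuracy of the equilibrium. If the gains from deviating may sum to $\epsilon$ over the players, Eq.~\eqref{eq:goal} gives Eq.~\eqref{eq:mainC} with an extra term $N\epsilon/2$.

We have not optimized the constants in~(A), and that result says nothing about small tables. For four seats and unit prizes, our bounds place the supremum of $R$ between $\frac76$ and~2. Its exact value remains open, as does the case of three seats.

\end{document}
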